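# The Rademacher Barrier: Lower Bounds for Embedding Earth-Mover Distance into Product Norms, with an Application to Linear Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verbin and Zhang asked whether earth-mover distance on the grid $[\Delta]^2$ embeds with constant distortion into a product of simple normed spaces. We give a negative answer in the following sense. Every embedding, linear or not, into an absolute norm of dimension $n\ge\Delta$ has distortion $\Omega(\log\Delta/\log\log n)$. This covers iterated products of $\ell_p$ norms of any depth, and it is tight for $\Delta^{C}\le n\le 2^\Delta$, where $C$ is a constant. Every embedding into a nuclear norm, of any dimension, has distortion $\Omega(\log\Delta/\log\log\Delta)$.

We also consider random linear maps that preserve the distance of each pair of multisets only with probability $2/3$. Any such map into a normed space of dimension $k\ge\log\Delta$ has distortion $\Omega(\log\Delta/\log k)$. Hence the trade-off of Verbin and Zhang, distortion $O(1/\epsilon)$ in dimension $\Delta^{O(\epsilon)}$, is optimal among these maps. We make no claim about sketches with arbitrary decoders.

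## 1 Introduction

**Product norms.** A norm $\Phi$ on $\mathbb R^n$ is *absolute* if $\Phi(a)\le\Phi(a')$ whenever $|a_j|\le|a'_j|$ for all $j$. Given such an *outer norm* and normed spaces $X_1,\dots,X_n$, called *blocks*, their *product* is the space $Z=X_1\times\dots\times X_n$ with norm

$$\|z\|_Z=\Phi(|z|),\qquad\text{where } |z|=(\|z_1\|,\dots,\|z_n\|).$$

When $\Phi$ is the $\ell_1$ norm and all blocks equal $X$, we get the *sum-product* $\ell_1^n\otimes X$. Any nested combination of $\ell_p$ norms, such as $\ell_2(\ell_\infty(\ell_1))$, is itself an absolute norm.

Products are the usual next step when a distance does not embed into $\ell_1$. Andoni, Indyk and Krauthgamer [2] used product metrics in this way for the Ulam distance. Andoni et al. [4] later embedded every symmetric norm, with constant distortion, into an iterated product of polynomial dimension.

Write $[\Delta]=\{0,\dots,\Delta-1\}$. The *earth-mover distance* $\mathsf{EMD}(A,B)$ between two multisets of equal size in $[\Delta]^2$ is the least total $\ell_1$ length of a perfect matching between them. We consider two kinds of embeddings.

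- An *embedding* with distortion $D$ is any map $F$ into a normed space such that, after rescaling, $\mathsf{EMD}(A,B)\le\|F(A)-F(B)\|\le D\cdot\mathsf{EMD}(A,B)$ for all $A,B$ in its domain.
- A *weak linear embedding* with distortion $D$ is a random linear map $\nu$ such that, for each two multisets $A,B$ of equal size, with probability at least $2/3$,
$$\mathsf{EMD}(A,B)\le\|\nu(x(A)-x(B))\|\le D\cdot\mathsf{EMD}(A,B).$$
Here $x(A)$ is the vector of multiplicities of $A$, and the multiplicities are unrestricted.

Verbin and Zhang [20] constructed a weak linear embedding with distortion $O(1/\epsilon)$ into a sum-product of dimension $\Delta^{O(\epsilon)}$. Its blocks are again earth-mover norms, on a grid of side $\Delta^\epsilon$. They left open whether constant distortion is possible with simple normed spaces or their products. We show that, for a broad meaning of "simple", it is not, and that their trade-off cannot be improved.

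### 1.1 Our results

We measure the simplicity of a product by two parameters, one for the blocks and one for the outer norm. Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, logarithms are to base 2, and $\Delta$ is sufficiently large.

**Definition 1.** *A normed space $X$ has* Rademacher dimension $\lambda$ *if for all $s$ and all $x_1,\dots,x_s\in X$,*
$$\mathbf E\Big\|\sum_i\varepsilon_ix_i\Big\|\le\lambda\sqrt s\,\max_i\|x_i\|.$$
*An absolute norm $\Phi$ has* concavity $\lambda\ge2$ *if for every random vector $a\in\mathbb R^n$,*
$$\mathbf E\,\Phi(a)\le\lambda\cdot\Phi\Big((\mathbf E|a_1|^\lambda)^{1/\lambda},\dots,(\mathbf E|a_n|^\lambda)^{1/\lambda}\Big).$$
*A* $\lambda$-product *is a product whose outer norm has concavity $\lambda$ and whose blocks have Rademacher dimension $\lambda$.*

Both properties persist when $\lambda$ increases. Rademacher dimension was introduced in [20], with a tail bound in place of the expectation. By Fact 3 below, the two versions agree up to a constant factor for $\lambda\ge2$. Concavity is a relaxed form of the classical $q$-concavity of Banach lattices.

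Here are the main examples.

- A $k$-dimensional space has Rademacher dimension $\sqrt k$, by John's theorem. The space $\ell_\infty^k$ and the $k\times k$ operator norm have Rademacher dimension $O(\sqrt{\log k})$.
- An iterated product of $\ell_p$ norms with all exponents at most $\lambda$ has concavity $\lambda$, by Minkowski's inequality. Its depth and dimension do not matter.
- *Every* absolute norm on $\mathbb R^n$ has concavity $\lambda=\max\{2,\log n\}$. Indeed, put $m_j=(\mathbf E|a_j|^\lambda)^{1/\lambda}$ and ignore coordinates with $m_j=0$. Then $\Phi(a)\le\Phi(m)\max_j|a_j|/m_j$, and the maximum has expectation at most $n^{1/\lambda}\le2$.

Recall that the *nuclear norm* of a matrix is the sum of its singular values.

**Theorem 1.** *There is an $N=N(\Delta)$ such that the following holds for every $\lambda\ge\log\Delta$. Every embedding of the $N$-point subsets of $[\Delta]^2$, under earth-mover distance, into a $\lambda$-product has distortion*
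$$\Omega(\log\Delta/\log\lambda).$$
*The same bound holds if any of the blocks are replaced by nuclear norms of arbitrary size.*

**Remarks:**

1. Distortion $D=O(1)$ into an absolute norm requires dimension $\exp(\Delta^{\Omega(1/D)})$, although there are only $\Delta^2$ grid points. Section 2.2 shows that this is tight.
2. Taking $\lambda=\log\Delta$ gives the bound $\Omega(\log\Delta/\log\log\Delta)$ with no restriction on dimension. It applies to the nuclear norm, and to iterated $\ell_p$ products of any depth whose exponents are at most $\log\Delta$.
3. For $\ell_1$ itself the optimal bound $\Omega(\log\Delta)$ is due to Gartland and Ostrovskii [8]. Because we assume $\lambda\ge\log\Delta$, our bound for that particular host is weaker by a factor $\log\log\Delta$.

Weak embeddings can be far more powerful than ordinary ones: for example, they reduce the dimension of $\ell_1$ [20]. They therefore need a separate lower bound.

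**Theorem 2.** *Let $\lambda\ge\log\Delta$, and suppose that earth-mover distance on $[\Delta]^2$ has a weak linear embedding into $Z$ with distortion $D$.*

- *(a) If $Z=\ell_1^n\otimes X$, where $n\ge1$ is arbitrary and $X$ has Rademacher dimension $\lambda$, then $D=\Omega(\log\Delta/\log\lambda)$.*
- *(b) If $Z$ is any $\lambda$-product, then $D=\Omega(\log\Delta/\log^2\lambda)$.*

*In both cases $Z$ may depend on the random choices of the embedding.*

Part (a) with $n=1$ covers every normed space of dimension at most $\lambda^2$. Part (b) still rules out constant distortion into absolute norms of polynomial dimension, but we do not know whether the square in it is necessary. Our theorems do not cover nonlinear weak embeddings, or hosts that are not norms, such as the squared Euclidean products of [2].

## 2 Earth-Mover Distance

### 2.1 Background on Earth-Mover Distance

**The earth-mover norm.** Let $e_p$ denote the unit vector at a grid point $p$. Let $\mathsf{EMD}_\Delta$ be the space of real vectors on $[\Delta]^2$ whose entries sum to zero, with norm
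$$\|x\|=\max\{\langle f,x\rangle : f \text{ is 1-Lipschitz for the }\ell_1\text{ distance}\}.$$
By linear programming duality, $\mathsf{EMD}(A,B)=\|x(A)-x(B)\|$. The unit ball is the convex hull of the vectors $e_p-e_{p'}$ with $p,p'$ adjacent. Enlarging the grid does not change the norm of a vector.

Charikar [7] and Indyk and Thaper [12] embedded this norm into $\ell_1$ with distortion $O(\log\Delta)$. Naor and Schechtman [18] proved a lower bound of $\Omega(\sqrt{\log\Delta})$, and Gartland and Ostrovskii [8] recently closed the gap. See [6] for diamond graphs and [9] for grids of higher dimension. The proofs in [8, 18] rest on scalar Sobolev inequalities. Together with John's theorem, [8] gives distortion $\Omega(\log\Delta/\sqrt k)$ for sum-products of $k$-dimensional blocks. For constant distortion this forces $k=\Omega(\log^2\Delta)$, whereas Theorem 1 forces $k=\Delta^{\Omega(1)}$.

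Andoni, Do Ba, Indyk and Woodruff [1] gave a sketch of size $\Delta^\epsilon$ with approximation $O(1/\epsilon)$. The construction of [20] achieves the same trade-off with a decoder that just evaluates a norm. Andoni, Krauthgamer and Razenshteyn [3] ruled out sketches of constant size and constant approximation. The published lower bounds for general sketches remain far from polynomial; see the discussion in [19]. To our knowledge, Theorem 2 is the first polynomial lower bound on the dimension of a weak linear embedding of $\mathsf{EMD}_\Delta$.

### 2.2 Applying our Results to Earth-Mover Distance

We recall two known upper bounds. The first is Indyk's decomposition. We include its short proof because we need a deterministic form.

**Fact 1** *([11]) For every integer $2\le a\le\Delta$, the space $\mathsf{EMD}_\Delta$ embeds linearly into $\ell_1^{\Delta^{O(1)}}\otimes\mathsf{EMD}_a$ with distortion $O(\log\Delta/\log a)$.*

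*Proof.* Let $h=\lceil\log_a\Delta\rceil$. Take nested square partitions of $\mathbb Z^2$ with cell sides $1,a,\dots,a^h$, shifted by a uniform element of $[a^h]^2$. Let $\pi_t(p)$ be the lower left corner of the cell of side $a^t$ containing $p$. For a cell $Q$ of side $a^t$ with $t\ge1$, put
$$F_Q(x)=\sum_{p\in Q}x_p\,(e_{\pi_{t-1}(p)}-e_{\pi_t(p)}).$$
Also put $F_{\rm top}(x)=\sum_px_pe_{\pi_h(p)}$. Each of these vectors lies in a scaled copy of $\mathsf{EMD}_a$. They sum to $x$, so their norms sum to at least $\|x\|$.

Now let $x=e_p-e_{p'}$ with $p,p'$ adjacent. The cells of side $a^t$ separate $p$ from $p'$ with probability $a^{-t}$, and then they contribute at most $4a^t$. Otherwise they contribute $a^{t-1}$ if the cells of side $a^{t-1}$ separate the two points, and zero if not. The top term has expected norm 1. So the expected total is at most $5h+1$. The embedding concatenates all shifts and divides by their number. ∎

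**Fact 2** *([20, Theorem 3]) For $\log\log\Delta/\log\Delta\le\epsilon\le1$, there is a weak linear embedding of $\mathsf{EMD}_\Delta$ with distortion $O(1/\epsilon)$ into a normed space of dimension $\Delta^{O(\epsilon)}$.*

Theorems 1 and 2 show that both constructions are optimal.

**Theorem 3.** *There is a constant $C$ such that the following hold.*

- *For $\Delta^C\le n\le2^\Delta$, the least distortion of an embedding of $\mathsf{EMD}_\Delta$ into an absolute norm of dimension at most $n$ is $\Theta(\log\Delta/\log\log n)$.*
- *For $\log\Delta\le k\le\Delta$, the least distortion of an embedding of $\mathsf{EMD}_\Delta$ into a sum-product with any number of blocks of dimension at most $k$ is $\Theta(\log\Delta/\log k)$.*
- *For $\log^C\Delta\le k\le\Delta$, the least distortion of a weak linear embedding of $\mathsf{EMD}_\Delta$ into a normed space of dimension at most $k$ is $\Theta(\log\Delta/\log k)$.*

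*Proof.* The $N$-point subsets embed isometrically into $\mathsf{EMD}_\Delta$ by $A\mapsto x(A)-x(A_0)$, for any fixed $A_0$. So the first two lower bounds follow from Theorem 1 with $\lambda=\log n$ and $\lambda=k$. The third follows from Theorem 2(a) with $\lambda=k$.

The last two upper bounds are Facts 1 and 2. For the first, note that the norm of $\mathsf{EMD}_a$ is attained at an integer-valued 1-Lipschitz function vanishing at the origin. There are at most $3^{a^2}$ such functions, so $\mathsf{EMD}_a$ is a subspace of $\ell_\infty^{3^{a^2}}$. Now apply Fact 1 with $a=\lfloor\frac12\sqrt{\log n}\rfloor$. ∎

In particular, in this range of dimensions no absolute norm improves on the two-level product $\ell_1\otimes\ell_\infty$ by more than a constant factor.

## 3 The Hard Distribution

In this section we construct the random vector $y$ used in both proofs.

Round $\lambda$ up to an integer, and set
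$$s=\lambda^{16},\qquad b=6s^2,\qquad\Lambda=\lfloor(\Delta/8)^{1/6}\rfloor.$$
Let $L$ be the largest integer with $b^L<\Lambda$, and put $B=b^L$. Distortion is always at least 1, so we may assume that $\log\Delta/\log\lambda$ exceeds a large constant. Then
$$L=\Theta(\log\Delta/\log\lambda)\qquad\text{and}\qquad L\le\lambda .$$

For a horizontal segment $I$ of length $\ell$, with left endpoint $p$ and right endpoint $p'$, put $u_I=(e_{p'}-e_p)/\ell$. This vector has norm 1. If $I$ is cut into equal pieces, then $u_I$ is the average of their vectors. We write $\operatorname{avg}$ for a uniform average.

**The random segments.** We define sets $S_0,\dots,S_L$ of segments. The set $S_0$ consists of the segment from $(0,0)$ to $(B,0)$. For $t<L$, each $I\in S_t$ has length $\ell=b^{L-t}$ and is processed as follows.

1. Form $s$ *lanes*. For $r\in[s]$, lane $r$ is $I$ translated upward by $(3r+1)\ell/b$.
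2. Cut each lane into $b$ consecutive pieces of length $\ell/b$.
3. Draw a fresh sign $\varepsilon_{I,r}$ for each lane. Keep the even-numbered pieces of the lane if the sign is $+1$, and the odd-numbered pieces otherwise.

The kept pieces are the *children* of $I$, and $S_{t+1}$ is the set of all children. Every segment above level $L$ has exactly $sb/2$ children. All endpoints lie in $\{0,\dots,B\}^2\subseteq[\Lambda]^2$.

**The vector $y$.** Define
$$x_t=\operatorname*{avg}_{I\in S_t}u_I,\qquad y=\sum_{t\in[L]}(-1)^{t+1}(x_{t+1}-x_t).$$

**Remarks:** Two features matter. The lanes of a segment are almost the same vector in the earth-mover norm, yet they are subsampled independently. This imitates a diamond graph with many parallel branches. Such graphs are a standard tool in lower bounds for embeddings, where one finds an edge whose stretch grows from level to level [15, 5]. We instead follow the stretch in each block separately and apply the outer norm only after summing over all levels. For this reason the outer norm affects only an error term.

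## 4 Analysis

**Further notation.** Fix $I\in S_t$ with $t<L$. We omit the index $I$ when it is clear.

- Let $v_r$ be the vector $u$ of lane $r$. Its endpoints are within $3s\ell/b$ of those of $I$, so $\|v_r-u_I\|\le6s/b=1/s$.
- Let $d_r$ be half the difference between the average vector of the even pieces of lane $r$ and that of the odd pieces. Then $\|d_r\|\le1$, and the children in lane $r$ have average vector $v_r+\varepsilon_rd_r$.
- Let $u_I^+=\operatorname{avg}_r(v_r+\varepsilon_rd_r)$ be the average vector of all children of $I$. Thus $x_{t+1}-x_t=\operatorname{avg}_{I\in S_t}(u_I^+-u_I)$.
- For $c\in\mathbb R^n$ and $z\in Z$, let $c\cdot z=(c_1z_1,\dots,c_nz_n)$. Inequalities between vectors of $\mathbb R^n$ are coordinatewise.
- For a real random variable $g$, let $\|g\|_{L_q}=(\mathbf E|g|^q)^{1/q}$ and $g_+=\max\{g,0\}$.

All implied constants are absolute. We use the bounded differences inequality in its moment form.

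**Fact 3** *([17]) Let $g$ be a function of independent random variables. If changing the $i$-th variable changes $g$ by at most $c_i$, then $\|g-\mathbf Eg\|_{L_q}=O\big(\sqrt{q\sum_ic_i^2}\big)$ for all $q\ge1$.*

In particular, if $z_1,\dots,z_h$ lie in a space of Rademacher dimension $\lambda$ and have norm at most $\rho$, then
$$\Big(\mathbf E\Big\|\sum_i\varepsilon_iz_i\Big\|^\lambda\Big)^{1/\lambda}=O(\lambda\sqrt h\,\rho).\tag{1}$$

We prove Theorem 1 by showing that $y$ has norm $\Omega(L)$, while its image under any fixed linear contraction has expected norm $O(1)$.

### 4.1 The hard vector is long

**Lemma 1.** *For every choice of the signs, $\|y\|\ge2L/3$.*

*Proof.* Let $Q_I$ be the closed square whose bottom side is $I$. The squares of one level are disjoint, and the square of a child lies in that of its parent.

We build continuous, piecewise bilinear functions $f_0,\dots,f_L$ on $[0,B]^2$ whose partial derivatives are at most 3 in absolute value. They will satisfy
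$$f_t(\xi,\eta)=(-1)^t\xi+\text{const}\qquad\text{on each }Q_I\text{ with }I\in S_t.$$
Start with $f_0(\xi,\eta)=\xi$. Given $f_t$, consider a lane of $I\in S_t$ at height $h$, with pieces of length $\ell'$.

Let $w(\xi)$ vanish at the left end of the lane, with slope $-2(-1)^t$ on the kept pieces and slope $2(-1)^t$ on the others. Then $|w|\le2\ell'$, and $w$ also vanishes at the right end. Let $\chi(\eta)$ equal 1 on $[h,h+\ell']$, vanish outside $[h-\ell',h+2\ell']$, and be linear in between. Add $w(\xi)\chi(\eta)$ to $f_t$ on $Q_I$. Doing this for all lanes of all $I\in S_t$ gives $f_{t+1}$.

The corrections are supported on strips of $Q_I$ with disjoint interiors, and they vanish on the boundaries of these strips. Inside $Q_I$ we have $|\partial_\xi f_{t+1}|\le3$ and $|\partial_\eta f_{t+1}|\le2$. Outside the squares of $S_t$ nothing changes. On the square of a child we have $\chi=1$, so the slope there is $(-1)^{t+1}$. This completes the induction.

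The values of $f_t$ at the endpoints of $I\in S_t$ are never changed afterwards. Hence $\langle f_L,x_t\rangle=(-1)^t$ for every $t$, and $\langle f_L,y\rangle=2L$. Since $f_L$ is 3-Lipschitz, the lemma follows. ∎

### 4.2 Its image is short

Call a normed space *admissible* if it has Rademacher dimension $\lambda$ or is a nuclear norm. Within one block of small Rademacher dimension, the idea is the following.

1. If the images of the vectors $d_r$ have comparable norms, then they cancel under random signs. This is the effect on which the embedding of [20] relies.
2. If a few of them are much larger than the rest, then they do not cancel. But they increase the average stretch of the segments by about their own contribution.

So every step of the sequence $x_t$ is paid for by an increase of the average stretch, and these increases telescope.

**Lemma 2.** *Let $X$ be admissible, and let $u$ and $d_r$ $(r\in[s])$ be any vectors in $X$ of norm at most $\rho$. Then*
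$$\|u\|+\mathbf E\big\|\operatorname*{avg}_r\varepsilon_rd_r\big\|\le\operatorname*{avg}_r\mathbf E\|u+\varepsilon_rd_r\|+\frac{2\lambda\rho}{\sqrt s}.$$

*Proof.* If $X$ has Rademacher dimension $\lambda$, the second term on the left is at most $\lambda\rho/\sqrt s$. Also $\|u\|\le\mathbf E\|u+\varepsilon_rd_r\|$ by convexity, which proves this case.

Now let $X$ be a nuclear norm. After padding with zeros, the matrices are square. The dual norm for the pairing $\langle A,z\rangle=\operatorname{Re}\operatorname{tr}(A^*z)$ is the operator norm. Choose contractions $V$ and $U=U(\varepsilon)$ with $\langle V,u\rangle=\|u\|$ and $\langle U,\sum_r\varepsilon_rd_r\rangle=\|\sum_r\varepsilon_rd_r\|$. Put $A_r=\mathbf E[\varepsilon_rU]$, so that
$$\mathbf E\big\|\operatorname*{avg}_r\varepsilon_rd_r\big\|=\operatorname*{avg}_r\langle A_r,d_r\rangle .$$
By Bessel's inequality, every unit vector $\psi$ satisfies
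$$\sum_r\|A_r\psi\|_2^2\le1\qquad\text{and}\qquad\sum_r\|A_r^*\psi\|_2^2\le1.\tag{2}$$

Take a singular value decomposition $A_r=P\Sigma Q^*$, where $0\preceq\Sigma\preceq \mathrm I$. Put
$$G_r=P(\mathrm I-\Sigma)^{1/2}P^*,\qquad H_r=Q(\mathrm I-\Sigma)^{1/2}Q^*,\qquad V_r=G_rVH_r.$$
Then
$$V_r\pm A_r=\begin{pmatrix}G_r&P\Sigma^{1/2}\end{pmatrix}\begin{pmatrix}V&0\\0&\pm \mathrm I\end{pmatrix}\begin{pmatrix}H_r\\ \Sigma^{1/2}Q^*\end{pmatrix}$$
is a product of three contractions. Therefore
$$\mathbf E\|u+\varepsilon_rd_r\|\ge\mathbf E\langle V_r+\varepsilon_rA_r,\,u+\varepsilon_rd_r\rangle=\langle V_r,u\rangle+\langle A_r,d_r\rangle.\tag{3}$$

We have $V-V_r=(\mathrm I-G_r)V+G_rV(\mathrm I-H_r)$, and $1-\sqrt{1-\sigma}\le\sigma$ for $\sigma\in[0,1]$. So for unit vectors $\varphi,\psi$,
$$|\varphi^*(V-V_r)\psi|\le\|A_r^*\varphi\|_2+\|A_r\psi\|_2 .$$
By (2) and Cauchy–Schwarz, $V-\operatorname{avg}_rV_r$ has operator norm at most $2/\sqrt s$. Hence $\operatorname{avg}_r\langle V_r,u\rangle\ge\|u\|-2\rho/\sqrt s$. Averaging (3) over $r$ finishes the proof. ∎

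Next we replace the maximum norm by an average, and the expectation by a high moment.

**Lemma 3.** *Let $X$ be admissible, and let $u$ and $d_r$ $(r\in[s])$ be any vectors in $X$. Put*
$$a=\|u\|+\operatorname*{avg}_r\|d_r\|,\qquad g=\|u\|+\big\|\operatorname*{avg}_r\varepsilon_rd_r\big\|-\operatorname*{avg}_r\|u+\varepsilon_rd_r\|.$$
*Then $\|g_+\|_{L_\lambda}=O(\lambda^{-3}a)$.*

*Proof.* Let $\rho=\lambda^4a$, and call $r$ *heavy* if $\|d_r\|>\rho$. At most a $\lambda^{-4}$ fraction of the indices are heavy. Let $g'$ be the value of $g$ when all heavy $d_r$ are replaced by zero. By the triangle inequality,
$$g-g'\le\frac1s\sum_{r\text{ heavy}}\big(\|d_r\|-\|u+\varepsilon_rd_r\|+\|u\|\big)\le2\lambda^{-4}\|u\|.$$
Lemma 2 gives $\mathbf Eg'\le2\lambda\rho/\sqrt s=2\lambda^{-3}a$. Flipping one sign changes $g'$ by at most $4\rho/s$. So Fact 3 gives $\|g'-\mathbf Eg'\|_{L_\lambda}=O(\rho\sqrt{\lambda/s})=O(\lambda^{-3}a)$. Adding the three bounds proves the lemma. ∎

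**Lemma 4.** *Let $Z$ be a product of admissible blocks whose outer norm $\Phi$ has concavity $\lambda$. If $T:\mathsf{EMD}_\Lambda\to Z$ is linear and $\|T\|\le1$, then $\mathbf E\|Ty\|_Z\le1+O(1/\lambda)$.*

*Proof.* Let $M_t=\operatorname{avg}_{I\in S_t}|Tu_I|\in\mathbb R^n$. By convexity, $\Phi(M_t)\le1$.

Fix $I\in S_t$ with $t<L$. Let $g_I\in\mathbb R^n$ have as its $j$-th coordinate the variable $g_+$ of Lemma 3 for the vectors $(Tu_I)_j$ and $(Td_r)_j$. Let $o_I=\operatorname{avg}_r|T(v_r-u_I)|$. Then
$$\begin{aligned}|Tu_I|+|T(u_I^+-u_I)|&\le|Tu_I|+\big|\operatorname*{avg}_r\varepsilon_rTd_r\big|+o_I\\&\le\operatorname*{avg}_r|T(u_I+\varepsilon_rd_r)|+g_I+o_I\\&\le\operatorname*{avg}_r|T(v_r+\varepsilon_rd_r)|+g_I+2o_I\\&\le\operatorname*{avg}_{J\text{ child of }I}|Tu_J|+g_I+2o_I .\end{aligned}$$
Averaging over $I\in S_t$ gives
$$|T(x_{t+1}-x_t)|\le M_{t+1}-M_t+\operatorname*{avg}_{I\in S_t}(g_I+2o_I).$$
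Summing over $t$, we obtain
$$|Ty|\le M_L+\sum_{t\in[L]}\operatorname*{avg}_{I\in S_t}(g_I+2o_I).\tag{4}$$

We have $\Phi(o_I)\le1/s$. Conditionally on $S_t$, concavity and Lemma 3 give
$$\mathbf E\,\Phi(g_I)\le\lambda\cdot O(\lambda^{-3})\cdot\Phi\big(|Tu_I|+\operatorname*{avg}_r|Td_r|\big)=O(\lambda^{-2}).$$
Now apply $\Phi$ to (4), take expectations, and use $L\le\lambda$. ∎

### 4.3 Proof for Theorem 1

For linear embeddings of $\mathsf{EMD}_\Lambda$, Lemmas 1 and 4 already give distortion $\Omega(L)$. We pass to arbitrary maps on sets by discretization, as was done for $\ell_1$ in [18, 10]. We use the following result of Giladi, Naor and Schechtman, with their accuracy parameter set to $1/2$.

**Fact 4** *([10, Theorem 1.2 of the arXiv version]) There is a constant $\kappa>0$ with the following property. Let $X$ be a normed space of dimension $d$, and let $\mathcal N$ be a maximal $\delta$-separated subset of its unit ball. Suppose that $\mathcal N$ embeds into a Banach space $Z$ with distortion $D'$, where $\delta\le\kappa/(d^2D')$. Then there is a random linear map $T:X\to Z$ with $\|T\|\le3/2$ almost surely and $\mathbf E\|Tx\|\ge\|x\|/(2D')$ for all $x\in X$.*

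Completing the blocks does not affect our hypotheses, so we may assume that $Z$ is a Banach space. Put $\delta=\Lambda^{-6}$, $M=\Lambda^{10}$ and $N=2M\Lambda^2$. Let $\mathcal N$ be a maximal $\delta$-separated subset of the unit ball of $\mathsf{EMD}_\Lambda$. We embed $\mathcal N$ into the $N$-point subsets of $[\Delta]^2$ in two steps.

*From vectors to multisets.* For $x\in\mathcal N$, round every entry of $Mx$ except the one at the origin to a nearest integer. Choose the entry at the origin so that the sum is zero. The resulting vector $\hat x$ satisfies $\|\hat x-Mx\|\le\Lambda^3\le M\delta/4$. Hence $x\mapsto\hat x$ has distortion at most 3 on $\mathcal N$. Moreover $|\hat x_p|\le\|\hat x\|\le2M$. So the numbers $\hat x_p+2M$ lie between $0$ and $4M$ and sum to $N$.

*From multisets to sets.* Let $h=2\Lambda^5$, so that $h^2=4M$. To each $p\in[\Lambda]^2$ assign the box $4hp+[h]^2\subseteq[\Delta]^2$, with a fixed ordering of its points. Let $A_x$ contain the first $\hat x_p+2M$ points of the box of $p$, for every $p$.

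The sets $A_x\setminus A_{x'}$ and $A_{x'}\setminus A_x$ occupy different boxes. Their counts per box are the positive and negative parts of $\hat x-\hat x'$. Points in the boxes of $p\ne p'$ are at distance between $2h\|p-p'\|_1$ and $6h\|p-p'\|_1$. Therefore
$$2h\|\hat x-\hat x'\|\le\mathsf{EMD}(A_x,A_{x'})\le6h\|\hat x-\hat x'\|.$$

Now suppose that the $N$-point subsets embed into $Z$ with distortion $D$. Then $\mathcal N$ embeds with distortion $9D$. We may assume $D\le\log\Delta$, so Fact 4 applies. Take $T$ from Fact 4, independent of $y$. Lemmas 1 and 4 give
$$\frac{2L/3}{18D}\le\mathbf E_y\mathbf E_T\|Ty\|=\mathbf E_T\mathbf E_y\|Ty\|=O(1).$$
Hence $D=\Omega(L)=\Omega(\log\Delta/\log\lambda)$. ∎

### 4.4 Proof for Theorem 2

A weak embedding may have huge operator norm and huge expected expansion, so Lemma 4 is not enough. We proceed in three steps.

1. We express $Ty$, up to a small error, through the images of the segments of the last level.
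2. We show that merging terms in a sum with Cauchy coefficients does not increase its typical norm by much.
3. We apply this to many copies of the construction, weighted by Cauchy variables.

Many copies of a space were used in [13, 3] to pass from bounds in probability to embeddings into $\ell_1$. Cauchy inputs were used for lower bounds on oblivious embeddings in [16].

Throughout, $Z$ is a $\lambda$-product. Put $\gamma=1$ in case (a) and $\gamma=\log\lambda$ in case (b).

**Rerouting.** Define a fixed distribution $\pi$ on vectors of norm at most 1 as follows. Run the construction of Section 3, and choose $t\in[L]$, $I\in S_t$ and $r\in[s]$ uniformly. Output one of the three vectors $u_I$, $d_{I,r}$ and $s(v_{I,r}-u_I)$, chosen uniformly. Both $S_L$ and the support of $\pi$ have size at most $(sb)^L\le B^2$.

**Lemma 5.** *Let $T$ be any linear map from $\mathsf{EMD}_{B+1}$ to $Z$. There are vectors $c_K\in\{-1,0,1\}^n$ for $K\in S_L$, depending on $T$ and on the signs, such that*
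$$Ty=\operatorname*{avg}_{K\in S_L}c_K\cdot Tu_K+R,\qquad\mathbf E\|R\|=O(1/\lambda)\sum_w\pi(w)\|Tw\|.$$

*Proof.* Fix $I\in S_t$ with $t<L$, and put $a=|Tu_I|+\operatorname{avg}_r|Td_r|\in\mathbb R^n$. Call lane $r$ *light for block $j$* if $\|(Td_r)_j\|\le\lambda^4a_j$. Define $R_I\in Z$ by
$$(R_I)_j=\frac1s\sum_{r\text{ light for }j}\big(T(v_r+\varepsilon_rd_r)\big)_j-(Tu_I)_j .$$
Let $\beta_j\le\lambda^{-4}$ be the fraction of lanes that are not light for $j$. Then
$$(R_I)_j=\frac1s\sum_{r\text{ light for }j}\varepsilon_r(Td_r)_j-\beta_j(Tu_I)_j+\frac1s\sum_{r\text{ light for }j}\big(T(v_r-u_I)\big)_j.$$
By (1), the norm of the first term has $L_\lambda$ norm $O(\lambda^{-3}a_j)$. We apply concavity to this term and the triangle inequality to the other two. Conditionally on $S_t$, this gives
$$\mathbf E\|R_I\|\le O(\lambda^{-2})\Big(\|Tu_I\|+\operatorname*{avg}_r\|Td_r\|\Big)+\operatorname*{avg}_r\|T(v_r-u_I)\|.\tag{5}$$

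Write $\theta_t=(-1)^{t+1}$, and set $c_I=0$ for the segment in $S_0$. For a child $J$ of $I\in S_t$, set $(c_J)_j=(c_I)_j$ if the lane of $J$ is light for $j$, and $(c_J)_j=\theta_t$ otherwise. In each block, the light lanes contribute $Tu_I+R_I$ to $Tu_I^+$. Hence
$$\operatorname*{avg}_{J\text{ child of }I}c_J\cdot Tu_J=c_I\cdot Tu_I+\theta_tT(u_I^+-u_I)+(c_I-\theta_t\mathbf 1)\cdot R_I .$$
Average over $I\in S_t$ and sum over $t$. This gives the required identity, with $\|R\|\le2\sum_t\operatorname{avg}_{I\in S_t}\|R_I\|$. By (5), $\mathbf E\|R\|=O(L\lambda^{-2})\sum_w\pi(w)\|Tw\|$, and $L\le\lambda$. ∎

**Cauchy sums.** We need two standard tools. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of rate 1, independent of everything else. The letter $C$ with an index will denote independent standard Cauchy variables.

**Fact 5** *([14, Sections 4.2 and 5.1])*

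- *(Contraction principle.) If $V_l$ are independent symmetric random vectors and $|a_l|\le|a'_l|$ are reals, then $\mathbf E\|\sum_la_lV_l\|\le\mathbf E\|\sum_la'_lV_l\|$.*
- *(LePage series.) Let $z_k$ be finitely many vectors, and let $p_k>0$ sum to 1. Let $k_1,k_2,\dots$ be independent samples from $p$, and put $V_l=\varepsilon_lz_{k_l}/p_{k_l}$. Then $\sum_{l\ge1}V_l/\Gamma_l$ has the same distribution as $\sum_kC_kz_k$, up to a positive absolute constant factor.*

For the next two lemmas, fix finitely many nonzero vectors $z_k\in Z$ and multipliers $c_k\in[-1,1]^n$. Put $W=\sum_k\|z_k\|$, and define $V_l$ as in Fact 5 with $p_k=\|z_k\|/W$. Then $\|V_l\|=W$ for every $l$. Let
$$H=\mathbf E\Big\|\sum_{l\ge1}V_l/l\Big\|.$$
By Jensen's inequality, $H\ge W$. Each series below takes values in a finite-dimensional space and has bounded independent symmetric terms with square-summable coefficients, so it converges in $L_2$. For series with coefficients $1/\Gamma_l$, this holds conditionally on $\Gamma$.

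**Lemma 6.** $\mathbf E\big\|\sum_lc_{k_l}\cdot V_l/l\big\|=O(\gamma H)$.

*Proof.* In case (a), condition on the indices $k_l$, apply the contraction principle in each block, and sum over the blocks.

In case (b), put $a_{l,j}=\|(V_l)_j\|/l$. Let $\tau_h\in\mathbb R^n$ have as its $j$-th coordinate the sum of the $h$ largest numbers $a_{l,j}$. We first show that for $h\ge2$,
$$\mathbf E\,\Phi(\tau_h)\le e(1+\ln h)H.\tag{6}$$

Let $P=\{l_1<l_2<\cdots\}$ contain each positive integer independently with probability $1/h$. Fix a block $j$ and its $h$ top indices. Each of them is the only top index in $P$ with probability at least $1/(eh)$. Hence, conditionally on the $k_l$,
$$(\tau_h)_j\le eh\,\mathbf E_P\max_{l\in P}a_{l,j}\le eh\,\mathbf E_{P,\varepsilon}\Big\|\sum_{l\in P}(V_l)_j/l\Big\|.$$
Given $P$, the sequence $(V_{l_i})_i$ has the same distribution as $(V_i)_i$. So Jensen's inequality for $\Phi$ and the contraction principle give
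$$\mathbf E\,\Phi(\tau_h)\le eh\cdot H\cdot\mathbf E\sup_i(i/l_i).$$
The supremum equals $\sup_l|P\cap[1,l]|/l$, which is at most 1. By the maximal inequality for averages of i.i.d. variables, it exceeds $\theta$ with probability at most $1/(h\theta)$. Its expectation is therefore at most $(1+\ln h)/h$, which proves (6).

Now condition on the $k_l$. In each block $j$, rank the indices $l$ by decreasing $a_{l,j}$. Put $h_i=2^i\lambda^4$. The first $h_0$ terms of the series contribute at most $(\tau_{h_0})_j$ to block $j$. The $h_i$ terms with ranks in $(h_i,2h_i]$ each have norm at most $(\tau_{h_i})_j/h_i$. By (1), the norm of their sum has $L_\lambda$ norm $O(\lambda h_i^{-1/2})(\tau_{h_i})_j$. Applying concavity for each $i$ gives
$$\mathbf E_\varepsilon\Big\|\sum_lc_{k_l}\cdot V_l/l\Big\|\le\Phi(\tau_{h_0})+\sum_{i\ge0}O(2^{-i/2})\,\Phi(\tau_{h_i}).$$
Taking expectations and using (6) yields $O(H\log\lambda)$. ∎

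**Lemma 7.** *Partition the indices $k$ into groups, and put $z'_i=\sum_{k\text{ in group }i}c_k\cdot z_k$. Each of the following holds with probability at least $0.99$:*
$$\Big\|\sum_kC_kz_k\Big\|=\Omega(H),\qquad\qquad\Big\|\sum_iC_iz'_i\Big\|=O(\gamma H).$$

*Proof.* By the strong law of large numbers, there is an absolute constant $K_0$ for which the event
$$\mathcal G=\{\,l/K_0\le\Gamma_l\le K_0\,l\ \text{ for all }l\,\}$$
has probability at least $0.999$.

For the first claim, by Fact 5 it suffices to bound $\zeta=\|\sum_lV_l/\Gamma_l\|$ from below. Condition on a sequence $\Gamma$ in $\mathcal G$. The mean of $\zeta$ is at least $H/K_0$, by the contraction principle. Its standard deviation is $O(W)$, by Fact 3 with differences $2K_0W/l$. By Chebyshev's inequality, $\zeta\ge H/K_0-O(W)$ with overall probability at least $0.995$.

Next, condition on everything except $\Gamma_1$. Then $\Gamma_1$ is uniform on $[0,\Gamma_2]$, so $1/\Gamma_1$ has density at most $\Gamma_2$. Since $\|V_1\|=W$, the values of $1/\Gamma_1$ for which $\zeta\le\eta W$ lie in an interval of length $2\eta$. Thus $\mathbf{Pr}[\zeta\le\eta W]\le2\eta\,\mathbf E\Gamma_2=4\eta$. Take $\eta=0.001$. The two lower bounds on $\zeta$ together give $\zeta=\Omega(H)$.

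For the second claim, let $i_l$ be the group of $k_l$, and let $p'_i$ be the total probability of group $i$. Then
$$V'_l:=\varepsilon_lz'_{i_l}/p'_{i_l}=\mathbf E[\,c_{k_l}\cdot V_l\mid\varepsilon_l,i_l\,].$$
By Jensen's inequality and Lemma 6, $\mathbf E\|\sum_lV'_l/l\|=O(\gamma H)$. On $\mathcal G$, the contraction principle gives the same bound for the conditional mean of $\|\sum_lV'_l/\Gamma_l\|$. This series is a LePage series for $\sum_iC_iz'_i$, so Markov's inequality finishes the proof. ∎

Zero vectors $z_k$ can be discarded. If all of them vanish, Lemma 7 holds with $H=0$.

We also use two elementary estimates, each valid with probability at least $0.99$ for large $m$ and any weights $a_i\ge0$:
$$\sum_{i\le m}a_i|C_i|=O(\log m)\sum_{i\le m}a_i,\qquad\qquad\sum_{i\le m}|C_i|=\Omega(m\log m).\tag{7}$$
For the first, truncate the variables at $1000m$ and use Markov's inequality. For the second, truncate them at $m$. The truncated sum has mean $\Theta(m\log m)$ and variance $O(m^2)$, so Chebyshev's inequality applies.

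**The two inputs.** Let $\nu$ be a weak linear embedding with distortion $D$. For every fixed $x\in\mathsf{EMD}_\Delta$,
$$\mathbf{Pr}\big[\,\|x\|\le\|\nu x\|\le D\|x\|\,\big]\ge2/3.\tag{8}$$
For integer vectors this is the definition, and for rational vectors it follows by scaling. A real vector is a limit of rational ones. With probability at least $2/3$ the inequalities hold for infinitely many of these, and then they hold in the limit.

Let $m=B^2$. Place $m$ copies of $\{0,\dots,B\}^2$ in $[\Delta]^2$, with lower left corners at the points of $3B\cdot[B]^2$. Write $w^{(i)}$ for the translate of a zero-sum vector $w$ into copy $i$.

The norm is additive over the copies. Indeed, an optimal 1-Lipschitz function on each copy can be shifted to take values in $[-B,B]$. Different copies are at distance at least $2B$, so together these functions are 1-Lipschitz.

Run the construction of Section 3 independently for each copy, obtaining $S_L^i$ and $y_i$. With independent Cauchy coefficients, define
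$$\mathbf y=\sum_iC_i\,y_i^{(i)},\qquad\mathbf x=\sum_i\Big(\operatorname*{avg}_{K\in S_L^i}C_{i,K}\,u_K^{(i)}+\sum_w\pi(w)\,C_{i,w}\,w^{(i)}\Big).$$
The vector $\mathbf x$ has at most $2m^2$ terms. Their vectors have norm at most 1, and their weights sum to $2m$. By (7) and Lemma 1, with probability at least $0.98$,
$$\|\mathbf x\|=O(m\log m)\qquad\text{and}\qquad\|\mathbf y\|=\Omega(Lm\log m).\tag{9}$$

Now fix any outcome of $\nu$, together with its target space, and put $T_iw=\nu(w^{(i)})$. Lemma 5 gives $T_iy_i=z'_i+R_i$, where
$$z'_i=\operatorname*{avg}_{K\in S_L^i}c_{i,K}\cdot T_iu_K .$$
Let $W_0=\sum_i\sum_w\pi(w)\|T_iw\|$, a number that depends only on $\nu$. By Markov's inequality, $\sum_i\|R_i\|=O(W_0/\lambda)$ with probability at least $0.99$. Since $\log m\le\lambda$, it follows from (7) that
$$\Big\|\sum_iC_iR_i\Big\|=O(W_0)$$
with probability at least $0.98$.

Condition on all the segments. Then $\nu\mathbf x=\sum_kC_kz_k$, where the vectors $z_k$ are $T_iu_K/|S_L^i|$ and $\pi(w)T_iw$. Group them according to $i$. Give the first kind the multipliers $c_{i,K}$, and give the second kind the multiplier $0$. The merged vectors are exactly the $z'_i$, and $H\ge W\ge W_0$.

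We have $\nu\mathbf y=\sum_iC_iz'_i+\sum_iC_iR_i$. So Lemma 7 shows that, with overall probability at least $0.96$,
$$\|\nu\mathbf y\|=O(\gamma H+W_0)=O(\gamma)\,\|\nu\mathbf x\|.\tag{10}$$

Finally, choose $\nu$ independently of $(\mathbf x,\mathbf y)$. The inequalities in (8) hold for both $\mathbf x$ and $\mathbf y$ with probability at least $1/3$. The probability that (9) or (10) fails is at most $0.06$. Hence some outcome satisfies all of them, and for this outcome
$$\Omega(Lm\log m)\le\|\mathbf y\|\le\|\nu\mathbf y\|\le O(\gamma)\|\nu\mathbf x\|\le O(\gamma D)\|\mathbf x\|\le O(\gamma D\,m\log m).$$
Thus $D=\Omega(L/\gamma)$, which proves both parts of Theorem 2. ∎
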